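# Updating Probabilities with Few Possible Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald and Halpern considered an agent who can make one of two observations, each giving the probabilities of the same two overlapping events. They showed that minimum relative entropy (MRE) updating then agrees with conditioning only if it reduces to Jeffrey conditioning. We show that this is the first case of a sharp threshold. For logically independent events, MRE updating on an observation in which $m$ events matter can be justified with $m+1$ possible observations, and no fewer. For dependent events, we bound the threshold by two graph parameters. If no three events intersect, it is exactly one plus the orthogonality dimension of a graph, so computing it is NP-hard. We also describe all protocols that use $n$ logically independent events and only $n+1$ observations. Contrary to what has been suggested, these cases are not isolated: they cover an open set of observations and observation probabilities.

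## 1 INTRODUCTION

An agent who is told new probabilities for some events often responds by adopting the distribution that has these probabilities and is closest to her prior in relative entropy. This is *MRE updating*. If she knows the protocol by which the information was produced, she can instead condition on having received it. When do the two methods agree?

Grünwald and Halpern [2002, Theorem 4.3] settled the smallest case. Take two events whose four Boolean combinations are all possible, and a protocol with two possible observations, each giving the probabilities of both events. Then MRE cannot agree with conditioning on both observations unless both are *Jeffrey-like*, meaning that Jeffrey conditioning on just one of the events gives the same update. A third observation changes the picture.

**Example 1.1:** A patient may have disease 1 (the event $U_1$), disease 2 (the event $U_2$), both, or neither, with equal prior probabilities. A laboratory issues one of three reports. The table gives 60 times the probability of each report in each case.

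| report | neither | only 1 | only 2 | both |
|---|---|---|---|---|
| $U_1$ has probability $5/9$, $U_2$ has $2/3$ | 20 | 25 | 40 | 50 |
| $U_1$ has probability $3/5$, $U_2$ has $1/6$ | 20 | 30 | 4 | 6 |
| $U_1$ has probability $1/5$, $U_2$ has $4/9$ | 20 | 5 | 16 | 4 |

Conditional on each report, the diseases are independent and have the reported probabilities. This is exactly what MRE prescribes. No report is Jeffrey-like, since Jeffrey conditioning on one disease leaves the other at $1/2$. ∎

It is therefore natural to ask *how many* possible observations are needed to justify a given MRE update. The answer can depend delicately on the logical relations among the events.

**Example 1.2:** In a ring of $n\ge 3$ machines, either no machine fails, one fails, or two neighbors fail. A report gives the failure probability of every machine, and none of the $n$ numbers is redundant for MRE. Our results show that the smallest protocol justifying the update has three possible reports if $n$ is even and four if $n$ is odd. ∎

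Our main result, Theorem 3.1, treats any number of events and observations. It gives the exact threshold for logically independent events, for marginal distributions of logically independent random variables, and for events no three of which intersect. We then classify the protocols that attain the threshold for logically independent events, and ask how rare agreement is. This addresses the questions, raised in the journal version [Grünwald and Halpern 2003], of characterizing agreement and of deciding when it is impossible.

For observations that are events, agreement with conditioning is governed by the well-understood CAR ("coarsening at random") condition [Gill, van der Laan, and Robins 1997; Gill and Grünwald 2008]. For MRE, Friedman and Shimony [1971] and Seidenfeld [1986] found constraints for which no nontrivial protocol gives agreement; see [Yu 2025] for a recent discussion. Their obstruction does not depend on the number of observations. The one studied here disappears once there are enough of them.

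The closest mathematical precedent comes from tensor decomposition. Lovitz and Petrov [2023] showed that a minimal linearly dependent set of $N$ product tensors can differ in at most $N-2$ factors, and they showed this to be sharp using a construction of Derksen [2013]. For logically independent events, our lower bound can also be deduced from their splitting theorem. Our argument uses positivity instead. It needs only the worlds in which at most two events hold, and so it applies when there is no tensor structure. Our upper bounds must in addition produce a genuine protocol containing a prescribed observation. An early result in a similar spirit is Johnson's [1986] theorem that certain independence assumptions allow only one item of evidence to update a hypothesis.

Section 2 sets up the model, and Section 3 gives the threshold. Section 4 classifies the protocols at the threshold, and Section 5 considers how exceptional agreement is. Section 6 discusses what remains open. Proofs are in the appendix.

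## 2 PROTOCOLS AND MRE UPDATING

Let $W$ be a finite set of worlds and $p$ a prior on $W$. We discard worlds of probability 0, so $p$ is positive. Fix events $U_1,\dots,U_n\subseteq W$. The *pattern* of a world $w$ is $\sigma(w)=\{j:w\in U_j\}$. For each set $S$ that is a pattern, fix a world $w_S$ with that pattern. The events are *logically independent* if every subset of $\{1,\dots,n\}$ is a pattern.

Throughout, we make the much weaker assumption that *the empty set and all singletons are patterns*. Replacing an event by its complement does not change what can be said about its probability. So in effect we assume that there is a world from which each event can be switched separately.

An *observation* $C=\alpha_1U_1;\dots;\alpha_nU_n$ is the constraint that $U_j$ has probability $\alpha_j$ for each $j$. We consider only observations satisfied by some positive distribution on $W$. For logically independent events this means $0<\alpha_j<1$, as in [Grünwald and Halpern 2002]. The *MRE update* $p(\cdot\mid C)$ is the distribution $q$ that satisfies $C$ and minimizes $\sum_w q(w)\log(q(w)/p(w))$.

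A *product function* is a function on $W$ of the form
$$f(w)=c\prod_{j\in\sigma(w)}(1+\beta_j),\qquad c>0,\quad \beta_j>-1 .$$
Its parameters are unique, since $c=f(w_\emptyset)$ and $1+\beta_j=f(w_{\{j\}})/c$. We use the standard description of MRE updates.

**Proposition 2.1** [Csiszár 1975]: *A distribution $q$ equals $p(\cdot\mid C)$ iff $q$ satisfies $C$ and $q/p$ is a product function.*

Say that $U_j$ is *active* in $C$ if the parameter $\beta_j$ of $p(\cdot\mid C)/p$ is nonzero. By Proposition 2.1, $U_j$ is inactive exactly when deleting the $j$th constraint leaves the update unchanged. For $n=2$, an observation is thus Jeffrey-like iff at most one event is active in it.

A *protocol* consists of distinct observations $C_i=\alpha_{i1}U_1;\dots;\alpha_{in}U_n$, for $i=1,\dots,k$, and nonnegative functions $L_1,\dots,L_k$ on $W$ that sum to 1. Here $L_i(w)$ is the probability of observing $C_i$ in world $w$. We require each observation to have positive probability $\lambda_i=\sum_w p(w)L_i(w)$. Conditioning on having observed $C_i$ gives the posterior $P_i=pL_i/\lambda_i$. The protocol *justifies MRE* if $P_i=p(\cdot\mid C_i)$ for all $i$.

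By Proposition 2.1, this happens iff each $P_i$ satisfies $C_i$ and each $L_i$ is a product function, say
$$L_i(w)=\mu_i\prod_{j\in\sigma(w)}(1+b_{ij}).$$
We call $(\mu,b)$ the *array* of the protocol. The event $U_j$ is active in $C_i$ iff $b_{ij}\ne0$. Expanding the products gives
$$\sum_iL_i(w)=\sum_{S\subseteq\sigma(w)}M_S,\qquad\text{where }\ M_S=\sum_i\mu_i\prod_{j\in S}b_{ij}.\tag{1}$$

Conversely, any product functions $L_i$ that sum to 1 give a protocol that justifies MRE: let $C_i$ list the probabilities of the events under $P_i$. If two of the $C_i$ coincide, their functions are proportional, and we replace these by their sum.

Let $\kappa(C)$ be the least number of observations in a protocol that justifies MRE and includes $C$.

## 3 THE NUMBER OF OBSERVATIONS NEEDED

The threshold is governed by two graphs on $\{1,\dots,n\}$. In $G$, the vertices $j$ and $l$ are adjacent if $\{j,l\}$ is a pattern. In $H$, they are adjacent if $U_j\cap U_l\neq\emptyset$. Thus $G$ is a subgraph of $H$, and the two are equal if every subset of a pattern is a pattern. We write $G[A]$ and $H[A]$ for the subgraphs induced on a set $A$.

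The *orthogonality dimension* $\xi(\Gamma)$ of a graph $\Gamma$ is the least $d$ such that its vertices can be assigned nonzero vectors in $\mathbf R^d$, with adjacent vertices receiving orthogonal vectors. It lies between the clique number and the chromatic number $\chi(\Gamma)$. For the graph with no vertices, $\xi=\chi=0$.

**Theorem 3.1:**

(a) *Suppose that a protocol with $k$ observations justifies MRE, and let $A$ index the events that are active in at least one of them. Then $k\ge 1+\xi(G[A])$.*

(b) *Let $C$ be any observation, and let $A$ index the events active in $C$. Then*
$$1+\xi(G[A])\ \le\ \kappa(C)\ \le\ 1+\chi(H[A]).$$

(c) *If no world lies in three of the events, then, with $C$ and $A$ as in (b),*
$$\kappa(C)=1+\xi(G[A]).$$

The bounds depend on the prior and on the reported numbers only through the set $A$. They meet when $G$ is complete.

**Corollary 3.2:** *Suppose that every pair is a pattern, as is the case for logically independent events. In a protocol with $k$ observations that justifies MRE, at most $k-1$ events are ever active. If exactly $m$ events are active in $C$, then $\kappa(C)=m+1$.*

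The theorem of Grünwald and Halpern follows by taking $n=k=2$. Indeed, for $k=2$ and any $n$, both updates must be Jeffrey updates on one and the same event.

**Example 3.3:** Suppose that an observation gives the marginal distributions of random variables $Y_1,\dots,Y_r$, all of whose combinations of values are possible. Choose a reference value for each variable, and take the events "$Y_t=y$" for all the other values. Then $G=H$ is complete multipartite, with one part for each variable. So $\kappa(C)$ is one plus the number of variables that have an active event, however many values the variables take. The case $r=1$ is Jeffrey conditioning. ∎

A graph has $\xi\le2$ iff it is bipartite, since in the plane the vectors along a path must alternate between two perpendicular lines. Hence, when $G=H$, we have $\kappa(C)\le3$ iff $G[A]$ is bipartite. Together with (b), this gives the numbers in Example 1.2. With four or more observations, no comparably simple criterion can be expected.

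**Corollary 3.4:** *For each fixed $k\geq4$, it is NP-hard to decide whether $\kappa(C)\le k$, given $W$, the events, and a rational observation $C$. It is also NP-hard to approximate $\kappa(C)$ within any constant factor. Both statements hold even if the prior is uniform and no world lies in three events.*

Below the threshold, MRE must miss the correct posterior by a definite amount.

**Proposition 3.5:** *Suppose that every pair is a pattern, and consider any protocol with $k\le n$ observations. Suppose that, for every $i$, all the parameters $\beta_j$ of $p(\cdot\mid C_i)/p$ have absolute value at least $\delta$, where $0<\delta\le1$. If $\varepsilon<1$ and $|p(w\mid C_i)-P_i(w)|\le\varepsilon P_i(w)$ for all $i$ and $w$, then*
$$\frac{\varepsilon}{1-\varepsilon}\ \ge\ \frac{\delta^2}{4}\sqrt{\frac{n+1-k}{kn}} .$$

## 4 PROTOCOLS AT THE THRESHOLD

Which protocols manage to use $n$ logically independent events with only $n+1$ observations? We describe a construction that generates all of them.

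The building block is classical; it arises in eigenvalue problems for a diagonal matrix restricted to a hyperplane [Golub 1973]. Given positive weights $m_1,\dots,m_c$ and distinct real numbers $x_1,\dots,x_c$, consider the equation
$$\sum_{s=1}^c\frac{m_s}{x_s-r}=0.\tag{2}$$
It has a root $r$ between any two consecutive $x_s$. Clearing denominators shows that these $c-1$ roots are the only ones.

A *tree array* is an array $(\mu,b)$ obtained as follows.

1. Choose a rooted tree with leaves $1,\dots,n+1$ in which every internal node has at least two children. Choose positive $\mu_1,\dots,\mu_{n+1}$ that sum to 1. The weight of a node is the sum of the $\mu_i$ over the leaves at or below it.
2. At each internal node, label the children with distinct real numbers $x_s$, and solve (2) using the weights of the children. Over the whole tree this gives $n$ pairs consisting of a node and a root. Assign these pairs bijectively to the events.
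3. Suppose that $U_j$ is assigned the node $v$ and the root $r_j$. Put $b_{ij}=\gamma_j/(x_s-r_j)$ if leaf $i$ is at or below child $s$ of $v$, and $b_{ij}=0$ if $i$ is not below $v$. Here $\gamma_j$ is any nonzero number for which all $b_{ij}>-1$.

**Theorem 4.1:** *Suppose that every set of at most three indices is a pattern. The following are equivalent:*

(a) *$(\mu,b)$ is the array of a protocol with $n+1$ observations that justifies MRE, in which every event is active in some observation;*

(b) *$(\mu,b)$ is a tree array.*

*Moreover, every event is active in every observation iff the tree has only one internal node.*

Similar trees of blocks occur in Kalnins and Miller's [1986] classification of separable coordinates on spheres, although we do not use that result.

**Example 4.2:** Example 1.1 comes from a tree with one internal node, equal weights, and labels $6,3,-2$. The roots of (2) are $0$ and $14/3$. Taking $\gamma_1=3/2$ and $\gamma_2=4/3$ makes the columns of $b$ equal to $(1/4,\,1/2,\,-3/4)$ and $(1,\,-4/5,\,-1/5)$, which gives the table. ∎

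## 5 HOW EXCEPTIONAL IS AGREEMENT?

Grünwald and Halpern [2002] allowed that agreement might occur for observations that are not Jeffrey-like once there are more than two of them, but described such cases as isolated. Whether agreement is rare depends on what is held fixed.

### 5.1 A FIXED PRIOR

Regard a list of $k$ observations as a point $\alpha=(\alpha_{ij})$ of $\mathbf R^{kn}$. For a fixed prior, let $Z_k$ be the set of lists that are the observations of some protocol that justifies MRE.

**Proposition 5.1:** *Let $N$ be the number of patterns. If $k<N$, then $Z_k$ has Lebesgue measure 0. If $k\ge N$, then $Z_k$ contains a nonempty open set.*

For logically independent events there are thus two thresholds. Every single observation can be justified once $n+1$ observations are allowed, but a set of lists of positive measure requires $2^n$.

### 5.2 A VARIABLE PRIOR

Now fix the observations and their probabilities, and ask whether *some* positive prior makes MRE correct. Globerson and Tishby [2004] showed that minimizing mutual information under such constraints gives a joint distribution whose conditionals are exponential tilts of its own marginal. That marginal may vanish on some worlds, however, which changes the logical relations among the events. The next result shows that a positive prior exists on an open set, already with $n+1$ observations.

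**Theorem 5.2:** *Suppose that every set of at most three indices is a pattern. Consider a protocol that justifies MRE for the prior $p$, has $n+1$ observations, and makes every event active in every observation. Let $\alpha$ be its list of observations and $\lambda$ the vector of their probabilities. For every $(\alpha',\lambda')$ sufficiently close to $(\alpha,\lambda)$ with $\sum_i\lambda'_i=1$, there are a positive prior $p'$ and a protocol that justifies MRE for $p'$, with observations $\alpha'$ and probabilities $\lambda'$. Every event is again active in every observation.*

By Theorem 4.1, protocols satisfying the hypothesis exist for every $n$ and every prior. By Corollary 3.2, the number $n+1$ cannot be reduced.

Proposition 4.4 of [Grünwald and Halpern 2002] says that, for fixed observations about overlapping events, the vectors $\lambda$ compatible with a generalized CAR condition have measure 0. Theorem 5.2 shows that this cannot be read as a statement about agreement between MRE and conditioning. For the three reports of Example 1.1, agreement is possible for every probability vector $\lambda$ near $(9/16,\,1/4,\,3/16)$.

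## 6 DISCUSSION

The failure of MRE with two events and two observations reflects a shortage of observations. Events that can be switched together need orthogonal directions in a space whose dimension is one less than the number of observations. Figure 1 collects the consequences for logically independent events.

| number of observations | conclusion | result |
|---|---|---|
| $k\le n$ | agreement forces at least $n-k+1$ events never to be active | Corollary 3.2 |
| at most $n+1$ | every observation can be justified | Corollary 3.2 |
| $k=n+1$ | the justifying protocols that use all events are given by tree arrays | Theorem 4.1 |
| $k=n+1$ | with a variable prior, agreement holds on an open set with all events active | Theorem 5.2 |
| any $k$ | with a fixed prior, agreement has positive measure iff $k\ge2^n$ | Proposition 5.1 |

Figure 1: Agreement between MRE and conditioning for $n$ logically independent events.

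Some questions remain. We have not determined $\kappa$ when three events can hold together and the bounds in Theorem 3.1(b) differ. We do not know whether, for general $n$, an open set like that of Theorem 5.2 exists for every $k>n+1$. Finally, like the theorem they extend, our results concern observations that all refer to the same events and rule out no world.

## APPENDIX: PROOFS

Given an array $(\mu,b)$, we write $b_j$ for the $j$th column of $b$ and $\mathbf 1$ for the all-ones vector. Vectors are multiplied and divided coordinatewise. Orthogonality and norms of columns refer to the inner product $\langle u,v\rangle=\sum_i\mu_iu_iv_i$.

Suppose that $\sum_iL_i=1$ and that all subsets of $S$ are patterns. Induction on $|S|$ in (1) gives
$$M_\emptyset=1,\qquad M_S=0\ \text{ if }S\neq\emptyset.\tag{3}$$
Conversely, if (3) holds for all $S$, then $\sum_iL_i=1$.

### A.1 PROOFS FOR SECTION 3

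**Proof of Theorem 3.1:** (a) By (3), $\langle\mathbf 1,b_j\rangle=M_{\{j\}}=0$ for every $j$, and $\langle b_j,b_l\rangle=M_{\{j,l\}}=0$ for every edge $\{j,l\}$ of $G$. For $j\in A$, the vector $b_j$ is nonzero. These vectors therefore form an orthogonal representation of $G[A]$ in $\mathbf 1^\perp$, a Euclidean space of dimension $k-1$.

(b) The lower bound follows from (a), since $\xi$ cannot increase on passing to a subgraph.

For the upper bound, let $\beta_j$ be the parameters of $p(\cdot\mid C)/p$. Let $A_1,\dots,A_r$ be the color classes of a coloring of $H[A]$ with $r=\chi(H[A])$ colors. Put
$$g_s(w)=\epsilon\prod_{j\in A_s\cap\sigma(w)}(1+\beta_j),$$
where $\epsilon>0$ is small enough that $g_s<1$ for all $s$.

The events indexed by $A_s$ are pairwise disjoint. The positive function $1-g_s$ is constant on each of them and on the complement of their union, so it too is a product function. Hence
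$$L_0=g_1\cdots g_r,\qquad L_s=g_1\cdots g_{s-1}(1-g_s)\quad(1\le s\le r)$$
are product functions, and their sum telescopes to 1. Since $L_0$ is proportional to $p(\cdot\mid C)/p$, its observation is $C$. (If $A$ is empty, then $r=0$ and $L_0=1$.)

(c) Let $d=\xi(G[A])$. By (b), it suffices to show that $\kappa(C)\le d+1$, and we may assume that $A$ is nonempty. Take nonzero vectors $v_j\in\mathbf R^d$, for $j\in A$, that are orthogonal along the edges of $G[A]$. After a rotation, each has nonzero first coordinate. After rescaling each one, $e_1\cdot v_j=\beta_j$, where $e_1$ is the first unit vector. Put $v_j=0$ for $j\notin A$.

Let $y_1,\dots,y_d$ be the vertices of a regular simplex in $e_1^\perp$, centered at 0 and scaled so that $\frac1d\sum_iy_iy_i^T$ is the orthogonal projection onto $e_1^\perp$. (For $d=1$, take $y_1=0$.) For $t>0$, define
$$z_0=e_1,\qquad \mu_0=\frac t{1+t},$$
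$$z_i=-te_1+\sqrt{t(1+t)}\,y_i,\qquad\mu_i=\frac1{d(1+t)}\qquad(1\le i\le d).$$
Direct calculation gives
$$\sum_{i=0}^d\mu_i=1,\qquad\sum_{i=0}^d\mu_iz_i=0,\qquad\sum_{i=0}^d\mu_iz_iz_i^T=tI .$$

Set $b_{ij}=z_i\cdot v_j$. Then $b_{0j}=\beta_j$ for all $j$. For $i\ge1$ we have $z_i\to0$ as $t\to0$, so all $b_{ij}>-1$ when $t$ is small. Moreover, $M_\emptyset=1$, $M_{\{j\}}=0$, and $M_{\{j,l\}}=t\,v_j\cdot v_l=0$ whenever $\{j,l\}$ is a pattern. There are no larger patterns, so by (1) these $d+1$ product functions sum to 1. The observation given by row 0 is $C$. ∎

Corollary 3.2 follows, because the complete graph on $m$ vertices has $\xi=\chi=m$.

**Proof of Corollary 3.4:** We use two known results. Deciding whether $\xi(\Gamma)\le3$ is NP-hard [Peeters 1996]. For every sufficiently large $d$, it is NP-hard to distinguish $\xi(\Gamma)\le d$ from $\xi(\Gamma)\ge2^{(1-o(1))d/2}$ [Chawin and Haviv 2023, Theorem 1.1].

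Given a graph $\Gamma$ on $\{1,\dots,n\}$, let $W$ consist of the empty set, the singletons, and the edges of $\Gamma$. Let $U_j=\{w:j\in w\}$, and let $p$ be uniform. Let $C$ list the probabilities of the $U_j$ under the distribution proportional to $2^{|w|}$. These data are rational and can be computed in polynomial time.

All the $\beta_j$ equal 1, so $\kappa(C)=1+\xi(\Gamma)$ by Theorem 3.1(c). This proves the case $k=4$ and the claim about approximation. For larger $k$, note that adding a vertex adjacent to all the others raises $\xi$ by exactly one. ∎

**Proof of Proposition 3.5:** Let $\rho(w)=\sum_i\lambda_i\,p(w\mid C_i)/p(w)$. Since $\sum_i\lambda_iP_i=p$, we have $|\rho(w)-1|\le\varepsilon$ for all $w$.

The summands of $\rho$ are product functions. Let $(\mu,b)$ be their parameters, so that $|b_{ij}|\ge\delta$. Expanding as in (1) and using inclusion–exclusion gives, for $j\ne l$,
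$$\|\mathbf 1\|^2\ge1-\varepsilon,\qquad\|b_j\|^2\ge\delta^2(1-\varepsilon),\qquad|\langle\mathbf 1,b_j\rangle|\le2\varepsilon,\qquad|\langle b_j,b_l\rangle|\le4\varepsilon .$$

Normalize $\mathbf 1,b_1,\dots,b_n$ to unit length, and let $K$ be their Gram matrix. It has rank at most $k$, and its off-diagonal entries have absolute value at most $h=4\varepsilon/(\delta^2(1-\varepsilon))$. Following Welch [1974], apply the Cauchy–Schwarz inequality to its nonzero eigenvalues:
$$(n+1)^2=(\operatorname{tr}K)^2\le k\operatorname{tr}(K^2)\le k(n+1)(1+nh^2).$$
Thus $h^2\ge(n+1-k)/(kn)$. ∎

### A.2 PROOF OF THEOREM 4.1

Call a family of vectors $b_j$ *closed* if $b_jb_l\in\operatorname{span}(b_j,b_l)$ whenever $j\ne l$. If $b_j=\gamma_j/(x-r_j)$ and $b_l=\gamma_l/(x-r_l)$ for a vector $x$ and distinct numbers $r_j,r_l$, then partial fractions give
$$b_jb_l=\frac{\gamma_lb_j-\gamma_jb_l}{r_j-r_l}.\tag{4}$$

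**Lemma A.1:** *If the $b_j$ form a closed family and are orthogonal to $\mathbf 1$, then $M_S=0$ for every nonempty $S$.*

**Proof:** By induction on $|S|$, the product $\prod_{j\in S}b_j$ lies in the span of $\{b_j:j\in S\}$. It is therefore orthogonal to $\mathbf 1$. ∎

**Lemma A.2:** *Suppose that $u$ and $v$ have no zero entries, that both are orthogonal to $\mathbf 1$, and that $uv\in\operatorname{span}(u,v)$. Put $x=1/u$. Then $v=\gamma/(x-r)$ for some $\gamma\neq0$ and some number $r$ that is not an entry of $x$.*

**Proof:** Write $uv=au+a'v$, so that $1=a/v+a'x$. Neither $u$ nor $v$ is constant, so $a$ and $a'$ are both nonzero. Take $r=1/a'$ and $\gamma=-a/a'$. ∎

**Proof that (b) implies (a):** In a tree array, each $b_j$ is nonzero, and it is orthogonal to $\mathbf 1$ by (2). To see that the columns form a closed family, take $j\ne l$ and compare their nodes.

- If the nodes are equal, then (4) holds below that node, and both columns vanish elsewhere.
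- If the node of $j$ is a proper ancestor of the node of $l$, then $b_j$ is constant on the support of $b_l$, so $b_jb_l$ is a multiple of $b_l$.
- If the nodes are incomparable, then $b_jb_l=0$.

By Lemma A.1 and (1), the functions $L_i$ sum to 1. Lemma A.1 also shows that $\mathbf 1,b_1,\dots,b_n$ is an orthogonal basis of $\mathbf R^{n+1}$. The rows of $b$ are therefore distinct, and so are the corresponding observations.

**Proof that (a) implies (b):** By (3), $\sum_i\mu_i=1$, and the nonzero vectors $\mathbf 1,b_1,\dots,b_n$ form an orthogonal basis of $\mathbf R^{n+1}$. Also by (3), for $j\ne l$ the product $b_jb_l$ is orthogonal to $\mathbf 1$ and to every $b_h$ with $h\notin\{j,l\}$. So the columns form a closed family. It now suffices to prove the following claim.

*Let $B$ be a finite nonempty set with positive weights. Suppose that a closed family of $|B|-1$ nonzero vectors on $B$ forms, together with $\mathbf 1$, an orthogonal basis. Then the family is given by steps 2 and 3 of Section 4 for some tree with leaf set $B$ (ignoring the bound $b_{ij}>-1$).*

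We use induction on $|B|$. If $|B|=1$, the tree is a single leaf. Otherwise, let $T_j$ be the support of $b_j$. For $j\neq l$, write $b_jb_l=ab_j+a'b_l$. If some point lies in $T_j\setminus T_l$, evaluating there gives $a=0$. Consequently,
$$\text{if }T_j\not\subseteq T_l,\text{ then }b_j\text{ is constant on }T_l.\tag{5}$$
If also $T_l\not\subseteq T_j$, then $a'=0$, so the supports are disjoint. Thus any two supports are nested or disjoint.

Let $T=T_{j_0}$ be a maximal support. Every support is contained in $T$ or disjoint from it, so the indicator vector of $T$ is orthogonal to every $b_j$. It must then be a multiple of $\mathbf 1$, which means that $T=B$.

Put $x=1/b_{j_0}$ and $J=\{j:T_j=B\}$. For each $j\in J$ we have $b_j=\gamma_j/(x-r_j)$. This is immediate for $j=j_0$, and follows from Lemma A.2 otherwise. The $r_j$ are distinct, since the $b_j$ are linearly independent.

Let $B_1,\dots,B_c$ be the level sets of $x$. Since $x$ is not constant, $c\ge2$. By (5), each $T_l$ with $l\notin J$ lies within a single level set. Let $n_s$ be the number of such $l$ with $T_l\subseteq B_s$.

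The vectors orthogonal to $\mathbf 1$ and supported in $B_s$ form a space of dimension $|B_s|-1$, so $n_s\le|B_s|-1$. The vectors orthogonal to $\mathbf 1$ and constant on each level set form a space of dimension $c-1$, so $|J|\le c-1$. Therefore
$$|B|-1=|J|+\sum_sn_s\le(c-1)+\sum_s(|B_s|-1)=|B|-1,$$
and all these bounds are equalities.

Give the top node of the tree one child for each $B_s$, labeled by the value of $x$ there. For $j\in J$, orthogonality to $\mathbf 1$ says that $r_j$ solves (2). Since $|J|=c-1$, every root is used exactly once. Since $n_s=|B_s|-1$, the induction hypothesis applies to the vectors supported in $B_s$ and supplies the subtree at child $s$. This proves the claim.

Finally, in a tree array the support of $b_j$ is the set of leaves below its node, and every internal node is assigned at least one event. So all entries of $b$ are nonzero iff there is only one internal node. ∎

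### A.3 PROOFS FOR SECTION 5

**Proof of Proposition 5.1:** By Proposition 2.1, the map taking $\beta\in(-1,\infty)^n$ to the observation with these parameters is a smooth bijection onto the set of observations. It is open, by invariance of domain. The induced map on lists therefore takes null sets to null sets and open sets to open sets, and we may work with the parameters.

Let $f(\beta)\in\mathbf R^N$ have the coordinate $\prod_{j\in S}(1+\beta_j)$ for each pattern $S$. Distinct parameter vectors $\beta^1,\dots,\beta^k$ give a point of $Z_k$ iff the all-ones vector $f(0)$ is a linear combination of the $f(\beta^i)$ with positive coefficients.

The coordinates of $f$ are linearly independent polynomials, so the vectors $f(\beta)$ span $\mathbf R^N$. If $k<N$, we can thus choose the $\beta^i$ so that $f(0),f(\beta^1),\dots,f(\beta^k)$ are linearly independent. Some minor of order $k+1$ of the matrix with these columns is then a nonzero polynomial in $\beta^1,\dots,\beta^k$. It vanishes at all parameters of points of $Z_k$, so $Z_k$ is null.

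Now let $k\ge N$. For each pattern $S$, define $\beta^S$ by $1+\beta^S_j=t$ for $j\in S$ and $1+\beta^S_j=1/t$ otherwise. As $t\to\infty$, the vector $t^{-|S|}f(\beta^S)$ tends to the unit vector indexed by $S$. So for large $t$ the $N$ vectors $f(\beta^S)$ form a basis in which $f(0)$ has positive coordinates.

This property persists when the $\beta^S$ are perturbed slightly. Any $k-N$ further vectors $f(\beta^i)$ can then be included with sufficiently small positive coefficients. Removing the lists with repeated entries leaves a nonempty open set. ∎

**Proof of Theorem 5.2:** Let $\mathcal S$ consist of all sets of at most two indices, together with the sets $\{1,j,l\}$ for $2\le j<l\le n$. We show that the equations (3) for $S\in\mathcal S$ imply all the others and have independent gradients. We then apply the inverse function theorem.

*Step 1: Suppose that an array with $n+1$ rows has no zero entries and satisfies (3) for all $S\in\mathcal S$. Then $b_j=\gamma_j/(x-r_j)$ for a vector $x$ and distinct numbers $r_j$, and (3) holds for all $S$.*

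The vectors $\mathbf 1,b_1,\dots,b_n$ form an orthogonal basis. For $j\ge2$, the product $b_1b_j$ is orthogonal to $\mathbf 1$ and to every $b_l$ with $l\notin\{1,j\}$. So it lies in $\operatorname{span}(b_1,b_j)$. Lemma A.2 gives the stated form, with $x=1/b_1$, and linear independence makes the $r_j$ distinct. By (4) the family is closed, and Lemma A.1 completes the step.

*Step 2: At the array of the given protocol, the functions $M_S$, for $S\in\mathcal S$, have linearly independent gradients.*

Step 1 applies to this array. For each $S\in\mathcal S$ we give a direction in which $M_S$ has nonzero derivative, while every other $M_T$ with $T\in\mathcal S$ and $|T|\le|S|$ has derivative 0. If $\mathcal S$ is ordered by size, the resulting matrix of derivatives is triangular with nonzero diagonal, which suffices. A dot denotes the derivative, and parameters that are not mentioned are held fixed.

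- For $S=\emptyset$, take $\dot\mu=\mu$. Then $\dot M_S=1$.
- For $S=\{j\}$, take $\dot b_j=\mathbf 1$. Then $\dot M_S=1$.
- For $S=\{j,l\}$, take $\dot b_j=b_l$. Then $\dot M_S=\|b_l\|^2$, and the other required derivatives vanish by orthogonality.
- For $S=\{1,j,l\}$, take $\dot b_j=b_l/\|b_l\|^2$ and $\dot b_l=-b_j/\|b_j\|^2$.

In the last case, $\dot M_{\{j,l\}}=1-1=0$, and the remaining derivatives with $|T|\le2$ vanish by orthogonality. For $h\notin\{1,j,l\}$ we have $\dot M_{\{1,j,h\}}=M_{\{1,l,h\}}/\|b_l\|^2=0$, and likewise $\dot M_{\{1,l,h\}}=0$. Triples containing neither $j$ nor $l$ are unaffected. Finally, by (4),
$$\dot M_{\{1,j,l\}}=\frac{\langle b_1b_l,b_l\rangle}{\|b_l\|^2}-\frac{\langle b_1b_j,b_j\rangle}{\|b_j\|^2}=\frac{\gamma_1}{r_l-r_1}-\frac{\gamma_1}{r_j-r_1}\ne0 .$$

*Step 3: Perturbation.* Use the coordinates $\eta_{i0}=\ln\mu_i$ and $\eta_{ij}=\ln(1+b_{ij})$, so that
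$$L_i(w)=\exp\Big(\eta_{i0}+\sum_{j\in\sigma(w)}\eta_{ij}\Big).$$
Let $\eta^0$ correspond to the given protocol. For $S\in\mathcal S$, let $\phi_S$ be the function on $W$ that equals $(-1)^{|S\setminus T|}$ at $w_T$ for each $T\subseteq S$, and is 0 elsewhere. For $y\in\mathbf R^{\mathcal S}$, define
$$p_y=p+\sum_{S\in\mathcal S}y_S\phi_S,\qquad\Lambda(\eta,y)=\sum_wp_y(w)\Big(\sum_iL_i(w)-1\Big).$$
The partial derivatives with respect to $\eta$ are
$$\frac{\partial\Lambda}{\partial\eta_{i0}}=\sum_wp_y(w)L_i(w),\qquad\frac{\partial\Lambda}{\partial\eta_{ij}}=\sum_{w\in U_j}p_y(w)L_i(w).$$
By (1) and inclusion–exclusion, $\partial\Lambda/\partial y_S$ equals $M_S$ for $S\ne\emptyset$, and $M_\emptyset-1$ for $S=\emptyset$. At $(\eta^0,0)$, these three kinds of derivative take the values $\lambda_i$, $\lambda_i\alpha_{ij}$ and 0.

The Jacobian of the map $\nabla\Lambda$ at $(\eta^0,0)$ has the block form
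$$\begin{pmatrix}Q&D^T\\ D&0\end{pmatrix}.$$
The rows of $D$ are linearly independent by Step 2. The block $Q$ is positive definite, because
$$u^TQu=\sum_i\sum_wp(w)L_i(w)\Big(u_{i0}+\sum_{j\in\sigma(w)}u_{ij}\Big)^2$$
and the empty set and all singletons are patterns. If $Qu+D^Tv=0$ and $Du=0$, then $u^TQu=0$, so $u=0$ and hence $v=0$. The Jacobian is therefore invertible.

By the inverse function theorem, for $(\alpha',\lambda')$ close to $(\alpha,\lambda)$ there is a point $(\eta,y)$ close to $(\eta^0,0)$ at which
$$\sum_wp_y(w)L_i(w)=\lambda'_i,\qquad\sum_{w\in U_j}p_y(w)L_i(w)=\lambda'_i\alpha'_{ij},$$
and (3) holds for all $S\in\mathcal S$. If $(\alpha',\lambda')$ is close enough, then $p_y$ is positive, every $b_{ij}$ is nonzero, and the observations remain distinct.

By Step 1, $\sum_iL_i=1$ on all of $W$. It follows that $\sum_wp_y(w)=\sum_i\lambda_i'=1$, so $p'=p_y$ is a positive prior. The $L_i$ are product functions, and under $p'$ they give the observations $\alpha'$ with probabilities $\lambda'$. By Proposition 2.1, this protocol justifies MRE. ∎
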